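# Exact Learning Threshold of the Critical Long-Range Ising Model: The Higher Nishimori Point Is Tricritical

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher Nishimori point $\beta=\Delta=\beta_c$ has been proposed as the exact tricritical point in the learning phase diagram of Ising and Potts ferromagnets under Gaussian measurements of strength $\Delta$. Replica symmetry shows that learning is impossible up to this point, but not that it begins there. We prove that it does for the Ising model on $\mathbb Z^d$, $d\ge1$, with couplings $|x-y|_1^{-d-\alpha}$ and $0<\alpha<1$, when each pair is measured with strength proportional to its coupling. The critical model has Edwards–Anderson long-range order if and only if $\Delta>\beta_c$, and the learning threshold of the paramagnet tends to $\beta_c$ as $\beta\uparrow\beta_c$. The same holds for the $q$-state Potts model with $0<\alpha<\min(d,2)$, provided that its critical susceptibility in free boxes saturates the infrared bound. Nearest-neighbor models are not covered.

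## I. INTRODUCTION

Noisy measurements of relative spin orientations reveal the large-scale pattern of a hidden configuration only when they are precise enough. For independent spins this learning transition is the Nishimori transition of a random-bond magnet [1], which in two dimensions also sets the error threshold of the toric code [2].

Such thresholds are known exactly on trees and in mean-field models [3]. On finite-dimensional lattices, learning is known to be possible at low noise [4] and impossible beyond a percolation bound [5]. With side information, the threshold has an implicit characterization [6]. We know of no earlier proof of an exact threshold for Gaussian pair measurements on such a lattice.

A candidate appears when the hidden spins are themselves correlated [7]. For a Gibbs state at inverse temperature $\beta$ and Gaussian measurements of strength $\Delta$, there is an enlarged replica symmetry on the *higher Nishimori line* $\Delta=\beta$. It was found for the Ising model by Patil *et al.* [8] and by Wiese, Das and Nahum [9], and extended to Potts models by Patil *et al.* [10]. On this line the Edwards–Anderson (EA) correlator equals the unmeasured spin correlator. These works conclude that the paramagnet, the ferromagnet and the learnable "spin-glass" phase meet at $\beta=\Delta=\beta_c$. They support this by numerics, $\epsilon$ expansions and an argument of Le Doussal and Harris [11].

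The symmetry proves only half of that conclusion. It shows that there is no EA order for $\Delta\le\beta\le\beta_c$, and that the EA correlator is critical at the endpoint. A critical EA correlator need not signal a threshold: the Potts phase diagram of Ref. [10] contains a whole interval of them. One must also show that *every* increase of $\Delta$ produces order. This requires leaving the symmetric line, in a frustrated system with critically correlated disorder.

We prove this second half for power-law interactions, a setting also studied in Ref. [9].

### Summary of Results

Let $J_{xy}=|x-y|_1^{-d-\alpha}$ on $\mathbb Z^d$, and measure each pair with strength $\Delta J_{xy}$, as specified in Sec. II. In a cube $\Lambda$ with free boundary conditions, the EA order parameter is

$$
Q_\Lambda(\beta,\Delta)=\frac1{|\Lambda|^2}\sum_{x,y\in\Lambda}\mathbb E\,\big|\langle\omega_x\bar\omega_y\rangle_{\vec m}\big|^2 ,
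$$

where $\langle\cdot\rangle_{\vec m}$ is the posterior average given the measurement record. The model is *learnable* if $\liminf_{|\Lambda|\to\infty}Q_\Lambda>0$. Let $\Delta_c(\beta)$ be the infimum of the learnable strengths.

**Theorem 1 (Ising).** *Let $q=2$, $d\ge1$ and $0<\alpha<1$. At $\beta=\beta_c$ the model is learnable if and only if $\Delta>\beta_c$. Moreover,*

$$
\lim_{\beta\uparrow\beta_c}\Delta_c(\beta)=\Delta_c(\beta_c)=\beta_c .
$$

The boundary of the spin-glass phase therefore meets the ferromagnet exactly at the higher Nishimori point. In $d=1$ the theorem covers every $\alpha$ for which the Ising transition is continuous [12,13]. For $d\le2$ it includes part of the range $3\alpha>d$, where the learning transition is predicted to have non-mean-field exponents [9].

Theorem 1 follows from a statement for all $q$. Put $S_B=\sum_{x\in B}\omega_x$, and let $\langle\cdot\rangle_{B,\beta}$ be the unmeasured free-boundary state in $B$. We say that the model *saturates the infrared bound* if, for some $c_0>0$,

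$$
\langle|S_B|^2\rangle_{B,\beta_c}\ge 2c_0\,\ell^{\,d+\alpha}\quad\text{for every cube $B$ of side $\ell\ge1$.}\tag{S}
$$

This is the scaling predicted for continuous transitions in the long-range regime [14]. It holds for $q=2$ and $\alpha<1$ (Lemma 4).

**Theorem 2 (Potts).** *Let $q\ge2$ and $0<\alpha<\min(d,2)$.*

*(i) There is $C$ such that $Q_\Lambda(\beta,\Delta)\le C|\Lambda|^{\alpha/d-1}$ for all cubes $\Lambda$ and all $\Delta\le\beta\le\beta_c$.*

*(ii) Assume (S). For every $\varepsilon>0$ there are $\delta,c>0$ such that $Q_\Lambda(\beta,\Delta)\ge c$ for all cubes $\Lambda$, all $\beta\in[\beta_c-\delta,\beta_c]$ and all $\Delta\ge\beta_c+\varepsilon$.*

The new content is part (ii). Its proof has three steps.

1. On the higher Nishimori line, the overlap of two replicas is a pure Potts configuration. Its fluctuations force the posterior correlation matrix to be far from rank one at most scales (Sec. III).
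2. An exchange identity shows that extra measurements gain information at each such scale. Adding many scales amplifies the correlations by an arbitrarily large factor (Sec. IV).
3. Sufficiently large correlations at one scale propagate to all larger scales (Sec. V).

The comparison with a hierarchy of blocks goes back to Dyson [12]. Spending a small extra coupling scale by scale is modeled on Hutchcroft's work on long-range percolation [15], and synchronization of blocks appears in Refs. [4,6].

## II. LEARNING SETUP

### A. Bayesian inference protocol

Throughout, $q\ge2$, $0<\alpha<\min(d,2)$, and

$$
\kappa=(d+\alpha)/2<d .
$$

Constants $c,C,c_i,C_i$ depend only on $d,\alpha,q,c_0$ unless stated otherwise.

Spins $\omega_x$ are $q$-th roots of unity. For a root $g$, let $u(g)=(g^r)_{r=1}^{q-1}$. This vector lies in the real Euclidean space $\mathcal E=\{m\in\mathbb C^{q-1}:\bar m_r=m_{q-r}\}$, and $u(g)\cdot u(g')=q\delta_{g,g'}-1$. The prior is

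$$
P(\omega)\propto\exp\Big(\beta\sum_{\{x,y\}\subset\Lambda}J_{xy}\,(q\delta_{\omega_x,\omega_y}-1)\Big),
$$

and $\beta_c\in(0,\infty)$ is the onset of spontaneous magnetization [12,13].

To *measure a pair with strength $s$* is to observe

$$
m_{xy}=u(\omega_x\bar\omega_y)+Z_{xy}/\sqrt s ,
$$

where the $Z_{xy}$ are independent standard Gaussians in $\mathcal E$ and each pair has a fixed orientation. This is the Gaussian protocol of Ref. [10]. For $q=2$ it is a noisy reading of $\omega_x\omega_y$. The strengths of independent measurements of the same pair add.

We study the posterior correlation matrix $M_{xy}=\langle\omega_x\bar\omega_y\rangle_{\vec m}$, which is positive semidefinite. We write $M_B$ for its restriction to $B\times B$, $\|M\|$ for its Frobenius norm, and $\lambda(M)$ for its largest eigenvalue. Thus $Q_\Lambda=\mathbb E\|M\|^2/|\Lambda|^2$. By Jensen's inequality, further measurements can only increase the mean of a convex function of $M$.

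Consider nested partitions into cubes $B$ whose sides $\ell(B)$ at least double from each level to the next. Summing a geometric series gives, for $x\ne y$,

$$
J_{xy}\ge c_*\sum_{B\ni x,y}\ell(B)^{-2\kappa},\qquad c_*=\tfrac12 d^{-2\kappa}. \tag{1}
$$

### B. Information gained by continued measurement

Let the strength of each pair grow in time $t$ at rate $r_{xy}$, by observing $\sqrt{r_{xy}}\,u(\omega_x\bar\omega_y)\,t$ plus a standard Brownian motion in $\mathcal E$. Fix $A\subset\Lambda$. For $z\in A$ and $B\subset A$, let $v_{z,B}$ be column $z$ of $M$ restricted to $B$, and put

$$
D_B(v)=|v|^2\|M_B\|^2-|M_Bv|^2\ge0 .
$$

**Lemma 1.** *Let the prior and the earlier data be arbitrary. Suppose that $r_{xy}\ge\sum_{B\ni x,y}s_B$ for some numbers $s_B\ge0$ indexed by subsets of $A$. For $\mu>0$ let $\Phi=(\|M_A\|^2+\mu^2)^{1/2}$. Then*

$$
\frac{d}{dt}\mathbb E\,\Phi\ \ge\ \frac{\mu^2}8\,\mathbb E\Big[\Phi^{-3}\sum_Bs_B\sum_{z\in A}D_B(v_{z,B})\Big].
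$$

*Proof.* Write $\operatorname{Cov}(O,O')=\langle OO'\rangle_{\vec m}-\langle O\rangle_{\vec m}\langle O'\rangle_{\vec m}$. By the filtering equation, which also underlies stochastic localization [16], $M_A$ is a bounded continuous martingale. Its quadratic variation grows at the rate

$$
\Gamma=\sum_{\{x,y\}}r_{xy}\sum_{z,z'\in A}\sum_{r=1}^{q-1}\big|\operatorname{Cov}(\omega_z\bar\omega_{z'},(\omega_x\bar\omega_y)^r)\big|^2 .
$$

The Hessian of $\Phi$ is at least $\mu^2\Phi^{-3}$ times the identity. Itô's formula therefore gives $\frac d{dt}\mathbb E\Phi\ge\frac12\mu^2\,\mathbb E[\Phi^{-3}\Gamma]$.

Keeping only $r=1$ or $r=q-1$, and summing over ordered pairs $x,y$, we get

$$
\Gamma\ge\frac12\sum_Bs_B\sum_{z\in A}\ \sum_{z',x,y\in B}\big|\operatorname{Cov}(\omega_z\bar\omega_{z'},\omega_x\bar\omega_y)\big|^2 .
$$

Exchanging $z'$ and $y$ leaves the four-point function unchanged. Hence

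$$
\operatorname{Cov}(\omega_z\bar\omega_{z'},\omega_x\bar\omega_y)-\operatorname{Cov}(\omega_z\bar\omega_y,\omega_x\bar\omega_{z'})=M_{zy}M_{xz'}-M_{zz'}M_{xy}.
$$

Take the squared modulus and sum over $z',x,y\in B$. The right side gives $2D_B(v_{z,B})$. The left side gives at most four times the innermost sum above. Thus $\Gamma\ge\frac14\sum_Bs_B\sum_zD_B(v_{z,B})$. ∎

## III. THE HIGHER NISHIMORI LINE AND THE OVERLAP FIELD

Let $\mathcal F_t$ be the data at $\Delta=\beta+t$, let $M^t$ be the corresponding matrix, and put $N=M^0$. Draw $\omega'$ from the posterior given $\mathcal F_0$, using independent randomness. The *overlap field* is $\rho_x=\omega_x\bar\omega'_x$.

**Lemma 2 (higher Nishimori identity [8–10]).** *The field $\rho$ has the unmeasured Potts law $P$.*

A replica-free derivation is in Appendix A. For a cube $B$ of side $\ell$, put $X_B=\ell^{-\kappa}\sum_{x\in B}\rho_x$. Given $\mathcal F_t$, the configurations $\omega$ and $\omega'$ are independent, so

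$$
\mathbb E\big[|X_B|^2\,\big|\,\mathcal F_t\big]=\ell^{-2\kappa}\operatorname{tr}(M^t_BN_B).\tag{2}
$$

This identity carries information about the pure model to $t>0$. We need three facts about the pure model, proved in Appendices B and C.

**Lemma 3.** *Let $\beta\le\beta_c$, and let $b_1,\dots,b_n\subset\Lambda$ be cubes whose sides satisfy $\ell_{j+1}\ge2\ell_j$. If $f:\Lambda\to\mathbb C$ satisfies $|f|\le\sum_j\gamma_j\ell_j^{-\kappa}\mathbf 1_{b_j}$ with $\gamma_j\ge0$, then*

$$
\mathbb E\exp\Big(\operatorname{Re}\sum_x\bar f_x\rho_x\Big)\le\exp\Big(C_1\sum_j\gamma_j^2\Big).\tag{3}
$$

*Consequently, with $\theta=1/(8C_1)$,*

$$
\mathbb E\exp\Big(\theta\sum_j|X_{b_j}|^2\Big)\le2^n,\qquad \mathbb E|X_{b_j}|^4\le C_2 .\tag{4}
$$

This already proves **Theorem 2(i)**. For $\Delta\le\beta\le\beta_c$, monotonicity, (2) and (4) give

$$
Q_\Lambda(\beta,\Delta)\le Q_\Lambda(\beta,\beta)=|\Lambda|^{\alpha/d-1}\,\mathbb E|X_\Lambda|^2\le C|\Lambda|^{\alpha/d-1}.
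$$

**Lemma 4.** *Condition (S) holds for $q=2$ and $0<\alpha<1$.*

Call $\beta\le\beta_c$ *$L$-saturated* if $\langle|S_B|^2\rangle_{B,\beta}\ge c_0\ell^{2\kappa}$ for all cubes of side $\ell\le L$. Under (S), continuity in finite volume shows that for each $L$, every $\beta\le\beta_c$ close enough to $\beta_c$ is $L$-saturated.

Fix an integer $K\ge2$ and a cube $A\subset\Lambda$ of side $L=K^n$. For $0\le j\le n$, partition $A$ into level-$j$ *blocks* of side $\ell_j=K^j$. Let $B_j(x)$ be the level-$j$ block containing $x$. A block $B$ of level $j\ge1$ has $K^d$ children $b$, and $\operatorname{avg}_b$ denotes the average over them. We call $B$

- *quiet* if $\operatorname{avg}_b|X_b|\le c_1$;
- *loud* if $\|N_B\|>T\ell_j^\kappa$ or $\operatorname{avg}_b\|N_b\|>T\ell_{j-1}^\kappa$.

Quietness depends on $\rho$, while loudness is $\mathcal F_0$-measurable. Both are rare along *every* branch of the hierarchy.

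**Lemma 5.** *There are $c_1,C_3>0$ with the following property. Let $\eta\in(0,1)$, $K\ge K_0(\eta)$ and $T=(C_3\eta^{-1}\log K)^{1/2}$. For every $n\ge1$ and every $K^n$-saturated $\beta$,*

$$
\mathbb E\max_{x\in A}\frac{\#\{1\le j\le n:B_j(x)\text{ quiet}\}}n\le2\eta,\qquad
\mathbb E\max_{x\in A}\frac{\#\{1\le j\le n:B_j(x)\text{ loud}\}}n\le\eta .
$$

## IV. INSTABILITY OF THE HIGHER NISHIMORI POINT

At the higher Nishimori point, $\|N_A\|$ is of order $L^\kappa$. We show that any extra measurement strength multiplies this by an arbitrarily large factor.

**Proposition 6.** *For all $\varepsilon,R>0$ there is $L$ with the following property. For every $L$-saturated $\beta$, every $\Lambda$, and every cube $A\subset\Lambda$ of side $L$,*

$$
\mathbb E\|M^\varepsilon_A\|>RL^\kappa .
$$

We first record how $D_B$ controls the distance to rank one.

**Lemma 7.** *Let $\Sigma_B=\sum_b\|M_b\|$, where the sum is over the children of $B$. For all $v,a\in\mathbb C^B$,*

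$$
\Sigma_B^{1/2}\,|a^*v|\le|v|\,(a^*M_Ba)^{1/2}+2K^{d/4}D_B(v)^{1/4}|v|^{1/2}|a| .
$$

*Proof.* Assume $v\neq0$, and let $\Pi$ be the orthogonal projection onto $v$. Write $M_B=\nu\Pi+H$ with $\nu\Pi=\Pi M_B\Pi$. The two terms of $H=M_B(1-\Pi)+(1-\Pi)M_B\Pi$ are orthogonal, so

$$
\|H\|^2\le2\|M_B(1-\Pi)\|^2=2D_B(v)/|v|^2 .
$$

Since $\sum_b\|\Pi_b\|=1$, we have $\Sigma_B\le\nu+K^{d/2}\|H\|$. Also $\nu\,a^*\Pi a\le a^*M_Ba+\|H\||a|^2$. Together these give

$$
\Sigma_B\,a^*\Pi a\le a^*M_Ba+2K^{d/2}\|H\||a|^2 .
$$

Multiply by $|v|^2$ and take square roots. ∎

*Proof of Proposition 6.* We take $L=K^n$, and choose $\eta$, $K$ and $n$ in that order. Suppose that $\mathbb E\|M_A^\varepsilon\|\le RL^\kappa$. The same bound then holds at every $t\in[0,\varepsilon]$. Fix such a $t$, and abbreviate $M=M^t_A$ and $N=N_A$.

*Step 1: an event carrying most of the overlap.* Let $\Xi=\operatorname{tr}(MN)\ge0$. By (2), saturation and monotonicity in the volume, $\mathbb E\,\Xi\ge c_0L^{2\kappa}$. By (2) and (4), $\mathbb E\,\Xi^2\le C_2L^{4\kappa}$. Put

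$$
R'=8RC_2/c_0^2,\qquad G=\{\|M\|\le R'L^\kappa,\ \|N\|\le R'L^\kappa\}.
$$

Markov's inequality gives $\mathbb P(G^c)\le c_0^2/(4C_2)$. By Cauchy–Schwarz,

$$
\mathbb E[\Xi\,\mathbf 1_G]\ge\tfrac12c_0L^{2\kappa}.\tag{5}
$$

*Step 2: good blocks.* Call a block *bad* if it is loud or if $\mathbb P(B\text{ quiet}\mid\mathcal F_t)>\frac12$. Otherwise call it *good*. For a good block of level $j$, Eq. (2) gives

$$
\frac{c_1}2\le\operatorname{avg}_b\mathbb E\big[|X_b|\,\big|\,\mathcal F_t\big]\le\ell_{j-1}^{-\kappa}\operatorname{avg}_b\big(\|M_b\|\|N_b\|\big)^{1/2}.
$$

Since $B$ is not loud, Cauchy–Schwarz yields

$$
\Sigma_B\ge\Theta\,\ell_j^\kappa,\qquad\Theta=\frac{c_1^2K^{d-\kappa}}{4T}.\tag{6}
$$

Define an $\mathcal F_0$-measurable probability measure on $A$ by $\pi(x)=\sum_z|N_{xz}|^2/\|N\|^2$. Let $H_j$ be the $\pi$-mass of the bad blocks of level $j$. We have

$$
\mathbf 1\{B\text{ bad}\}\le\mathbf 1\{B\text{ loud}\}+2\,\mathbb P(B\text{ quiet}\mid\mathcal F_t),
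$$

and $\pi$ is $\mathcal F_t$-measurable. Lemma 5 therefore gives

$$
\frac1n\sum_{j=1}^n\mathbb EH_j\le5\eta .\tag{7}
$$

*Step 3: splitting the overlap at level $j$.* Let $a_{z,B}$ be column $z$ of $N$ restricted to $B$. With sums running over $z\in A$ and level-$j$ blocks $B$,

$$
\Xi=\sum a_{z,B}^*v_{z,B},\qquad\sum|v_{z,B}|^2=\|M\|^2,\qquad\sum|a_{z,B}|^2=\|N\|^2 .
$$

Define

$$
W_j=\frac{1}{\ell_j^{\kappa}\|N\|^{2}}\sum_{z,\ B\text{ not loud}}a_{z,B}^*M_Ba_{z,B},\qquad
\Gamma_j=\ell_j^{-2\kappa}\sum_{z,B}D_B(v_{z,B}).
$$

We have $\mathbb E[M_B\mid\mathcal F_0]=N_B$, and $\|N_B\|\le T\ell_j^\kappa$ when $B$ is not loud. Hence $\mathbb EW_j\le T$.

On bad blocks, use Cauchy–Schwarz. On good blocks, use Lemma 7 and (6), followed by Cauchy–Schwarz for the first term and Hölder's inequality with exponents $4,4,2$ for the second. The result is

$$
\Xi\le\|M\|\|N\|\Big(H_j^{1/2}+(W_j/\Theta)^{1/2}\Big)+2K^{d/4}\Theta^{-1/2}\,\Gamma_j^{1/4}\|M\|^{1/2}\|N\| .
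$$

Multiply by $\mathbf 1_G$, take expectations and average over $j$. By (5), (7) and Jensen's inequality,

$$
\frac{c_0}2\le R'^2\Big(\sqrt{5\eta}+\sqrt{T/\Theta}\Big)+\frac{2K^{d/4}R'^{3/2}}{\Theta^{1/2}}\bigg(\frac{\mathbb E\big[\mathbf 1_G\sum_j\Gamma_j\big]}{nL^{2\kappa}}\bigg)^{1/4}.
$$

For fixed $\eta$, the ratio $T/\Theta$ is of order $K^{\kappa-d}\log K$, which tends to zero. Choose $\eta$ small, and then $K$ large, so that the first term on the right is at most $c_0/4$. We obtain

$$
\mathbb E\Big[\mathbf 1_G\sum_{j=1}^n\Gamma_j\Big]\ge c_2\,nL^{2\kappa},\tag{8}
$$

where $c_2>0$ depends on $R$ but not on $n$, $t$, $\beta$ or $\Lambda$.

*Step 4: adding the scales.* By (1), Lemma 1 applies with $r_{xy}=J_{xy}$ and $s_B=c_*\ell(B)^{-2\kappa}$. Take $\mu=R'L^\kappa$, so that $\Phi^3\le3\mu^3$ on $G$. By (8),

$$
\frac d{dt}\mathbb E\,\Phi\ge\frac{c_*c_2}{24R'}\,nL^\kappa\qquad(0\le t\le\varepsilon).
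$$

On the other hand, $0\le\mathbb E\,\Phi\le(R+R')L^\kappa$ on this interval. This is a contradiction once $n>24R'(R+R')/(c_*c_2\varepsilon)$. ∎

## V. EXACT THRESHOLD AND THE PHASE DIAGRAM

### A. From one scale to all scales

The next two lemmas hold for any prior and any earlier data. In both, $M$ and $M'$ denote the matrices before and after every pair in a cube $A$ is measured with additional strength $s$.

**Lemma 8.** *If $\mathbb E\|M_A\|\ge36/\sqrt s$, then $\mathbb E\lambda(M'_A)\ge\frac14\mathbb E\|M_A\|$.*

*Proof.* Measure at unit rate for $t\in[0,s]$. Let $F$ and $\lambda$ be the Frobenius norm and the largest eigenvalue of the current matrix on $A$, and put $f(t)=\mathbb EF$. Both $f(t)$ and $\mathbb E\lambda$ are nondecreasing. With the single block $B=A$,

$$
\sum_zD_A(v_{z,A})=F^4-\|M_A^2\|^2\ge F^2(F^2-\lambda^2)\ge F^3(F-\lambda).
$$

Since $F^3/\Phi^3\ge\frac13$ when $F\ge\mu$, Lemma 1 gives

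$$
\frac d{dt}\mathbb E\,\Phi\ge\frac{\mu^2}{24}\,\mathbb E[F-\lambda-\mu].
$$

Suppose that $\mathbb E\lambda(M_A')<f(0)/4$. Fix $t$ and take $\mu=f(t)/4$. Then $\mathbb E[F-\lambda-\mu]\ge f(t)/2$ throughout $[t,s]$. Because $F\le\Phi\le F+\mu$,

$$
f(t+h)\ge\tfrac34f(t)+h\,f(t)^3/768\qquad(t+h\le s).
$$

So $f$ doubles within time $960/f(t)^2$. It then doubles infinitely often within total time $1280/f(0)^2<s$, contradicting $f\le|A|$. ∎

**Lemma 9.** *If $A$ is divided into $k=2^d$ subcubes $A_i$, then*

$$
\mathbb E\lambda(M'_A)\ge\sum_i\mathbb E\lambda(M_{A_i})-2k/\sqrt s .
$$

*Proof.* Let $U$ be the matrix whose $k$ orthonormal columns are top eigenvectors of the $M_{A_i}$, extended by zero. It is a function of the earlier data. With $\xi=U^*\omega$, we have $\mathbb E|\xi|^2=\sum_i\mathbb E\lambda(M_{A_i})$.

The first coordinates of the new outcomes, with ones on the diagonal, form a Hermitian matrix $\omega\omega^*+Z$. Above the diagonal, the entries of $Z$ are independent and centered, with variance $1/s$. They are independent of $\omega$ and $U$. Hence $\mathbb E\|U^*ZU\|^2\le2k^2/s$.

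The posterior mean $U^*M_A'U$ estimates $\xi\xi^*$ at least as well, in mean square, as $U^*(\omega\omega^*+Z)U$ does. Thus $\mathbb E\|U^*M_A'U-\xi\xi^*\|\le2k/\sqrt s$. Finally,

$$
\lambda(M_A')\ge\lambda(U^*M_A'U)\ge|\xi|^2-\|U^*M_A'U-\xi\xi^*\| .\qquad∎
$$

### B. Proof of Theorem 2(ii)

Fix $\varepsilon>0$ and put $\zeta=(c_*\varepsilon/2)^{-1/2}$. Choose $R$ with

$$
R\ge36\zeta,\qquad \frac R4\ge1+2^{d+1}\zeta\sum_{i\ge1}2^{i(\kappa-d)} .
$$

The series converges because $\kappa<d$. Take $L$ from Proposition 6, applied with $\varepsilon/2$ and $R$. By (S), there is $\delta>0$ such that every $\beta\in[\beta_c-\delta,\beta_c]$ is $L$-saturated. Fix such a $\beta$.

If $\Lambda$ has side less than $L$, the diagonal terms give $Q_\Lambda\ge L^{-d}$. Otherwise $\Lambda$ contains a cube $\Lambda'$ of side $2^IL$ with $|\Lambda'|\ge2^{-d}|\Lambda|$. Partition $\Lambda'$ into cubes of side $2^iL$ for each $0\le i\le I$.

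First measure all pairs at $\Delta=\beta+\varepsilon/2$. Then, for $i=0,\dots,I$ in turn, measure all pairs inside each cube of side $2^iL$ with strength

$$
s_i=\zeta^{-2}(2^iL)^{-2\kappa}.
$$

By (1), the total strength spent on a pair is at most $(\beta+\varepsilon)J_{xy}$.

Let $p_i$ be the minimum of $\mathbb E\lambda(M_A)/|A|$ over the cubes $A$ of side $2^iL$, evaluated after round $i$. Proposition 6 and Lemma 8 give $p_0\ge\frac R4L^{\kappa-d}$. Lemma 9 gives

$$
p_i\ge p_{i-1}-2^{d+1}\zeta\,(2^iL)^{\kappa-d}.
$$

By the choice of $R$, it follows that $p_I\ge L^{\kappa-d}$. Since $\|M\|\ge\lambda(M_{\Lambda'})$, monotonicity in the data gives

$$
Q_\Lambda(\beta,\Delta)\ge4^{-d}L^{\alpha-d}\qquad\text{for all }\Delta\ge\beta_c+\varepsilon .\qquad∎
$$

### C. Proof of Theorem 1

Theorem 2(i) gives $\Delta_c(\beta)\ge\beta$ for $\beta\le\beta_c$, and excludes learning at $\beta=\Delta=\beta_c$. Lemma 4 and Theorem 2(ii) give $\Delta_c(\beta)\le\beta_c+\varepsilon$ for $\beta\in[\beta_c-\delta,\beta_c]$, with $\varepsilon>0$ arbitrary. ∎

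The same argument gives the conclusions of Theorem 1 for every Potts model in Theorem 2 that satisfies (S).

## VI. DISCUSSION AND OUTLOOK

The higher Nishimori point is the exact learning threshold of the critical long-range Ising model for $0<\alpha<1$. The enlarged symmetry enters only through the law of the overlap field. What turns a critical EA correlator into a threshold is that this field fluctuates, at every scale, on the order that the available measurements can just resolve.

We have not proved (S) for $q\ge3$ or for $\alpha\ge1$, so Theorem 2(ii) is conditional in those cases. We make no claim about first-order transitions.

The nearest-neighbor statement of Refs. [8–10] remains open. Our proof uses measurements of all ranges twice, to add up gains in Proposition 6 and to join blocks in Sec. V. Lemmas 1 and 2 hold on any graph, but for nearest-neighbor measurements Lemma 1 sees only the smallest scale. The missing ingredient is a lower bound on the influence of single bonds on long-distance posterior correlations.

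## APPENDIX A: DERIVATION OF THE OVERLAP IDENTITY

Let $\Delta=\beta$. Take a uniformly random configuration $\tau$, independent of $(\omega,\vec m)$, and put $\sigma=\tau\omega$. For a pair $e=(x,y)$ write $\sigma_e=\sigma_x\bar\sigma_y$, and likewise $\tau_e$. Multiplying coordinate $r$ by $\tau_e^r$ defines an isometry $O_e$ of $\mathcal E$. Set

$$
h_e=\sqrt{\beta J_e}\,O_e\big(m_e+u(1)\big)=\sqrt{\beta J_e}\,\big(u(\sigma_e)+u(\tau_e)\big)+Z'_e .
$$

Here $Z'$ is standard Gaussian and independent of $(\sigma,\tau)$.

The law of $(\sigma,\tau)$ is proportional to $\exp\sum_e\beta J_e\,u(\sigma_e)\cdot u(\tau_e)$. This factor cancels the cross term in the Gaussian density of $h$. Since $|u|$ is constant, the joint density of $(h,\sigma,\tau)$ is proportional to

$$
e^{-|h|^2/2}\,W_h(\sigma)\,W_h(\tau),\qquad W_h(\sigma)=\exp\sum_e\sqrt{\beta J_e}\,h_e\cdot u(\sigma_e).
$$

So, given $h$, the configurations $\sigma$ and $\tau$ are independent samples from one law. Let $\sigma'$ be a third such sample. The pairs $(h,\tau)$ and $(\vec m,\tau)$ determine each other, so $\omega'=\sigma'\bar\tau$ is a posterior sample, conditionally independent of $\omega$. Finally, $\omega\bar\omega'=\sigma\bar\sigma'$ has the law of $\sigma\bar\tau=\omega$. This proves Lemma 2. ∎

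## APPENDIX B: ESTIMATES FOR THE UNMEASURED MODEL

We use the random-cluster representation [17]. Given the cluster configuration $\mathcal C$, the field $\rho$ takes independent uniform values on the clusters. Means of increasing functions of $\mathcal C$ increase with the volume and with the couplings. The restrictions of $\mathcal C$ to disjoint sets jointly dominate independent free configurations in those sets.

*Proof of Lemma 3.* For a uniform root of unity $g$, put

$$
\varphi(z)=\mathbb Ee^{\operatorname{Re}(\bar zg)}=\sum_{a\equiv a'\ (\mathrm{mod}\ q)}\frac{\bar z^az^{a'}}{2^{a+a'}a!\,a'!}.
$$

The series shows that $\varphi(z)\le\varphi(|z|)$ and that $\varphi$ increases on $[0,\infty)$. Keeping the terms $a=a'$ gives

$$
\cosh(2s)\le\varphi(4s)\qquad(s\ge0).\tag{9}
$$

Since $\log\varphi$ is convex and vanishes at zero, $\varphi(s+s')\ge\varphi(s)\varphi(s')$ for $s,s'\ge0$.

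The left side of (3) equals $\mathbb E\prod_C\varphi(f(C))$, where $f(C)=\sum_{x\in C}f_x$ and $C$ runs over clusters. We may therefore assume $f=\sum_j\gamma_j\ell_j^{-\kappa}\mathbf 1_{b_j}$. The product is then increasing in $\mathcal C$. By monotonicity and continuity in $\beta$, it suffices to treat $\beta\in[\beta_c/2,\beta_c)$ on a large even torus $\mathbb T$ with periodized couplings.

These couplings are reflection positive. Gaussian domination [18], applied to the vector spins $u(\rho_x)$, states that for real $f^0$ with zero sum,

$$
\Big\langle e^{\sum_xf^0_x\operatorname{Re}\rho_x}\Big\rangle_{\mathbb T}\le\exp\Big(\frac C{\beta|\mathbb T|}\sum_{p\ne0}\frac{|\hat f^0(p)|^2}{E(p)}\Big),
$$

where $E(p)=\sum_xJ_{0x}(1-\cos p\cdot x)\ge c|p|^\alpha$.

Split $f$ into its mean and a zero-sum part, and apply Cauchy–Schwarz. For $\beta<\beta_c$ the Gibbs state is unique and unmagnetized [13], so the magnetization per site of $\mathbb T$ tends to zero in probability. The factor coming from the mean therefore tends to one as $|\mathbb T|\to\infty$. This bounds the left side of (3) by

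$$
\exp\Big(C\int_{[-\pi,\pi]^d}|\hat f(p)|^2|p|^{-\alpha}\,dp\Big).
$$

For $j\le k$, use the three bounds

$$
|\hat{\mathbf 1}_{b_j}|\le\ell_j^d,\qquad|\hat{\mathbf 1}_{b_k}|\le\prod_i\min(\ell_k,\pi/|p_i|),\qquad|p|^{-\alpha}\le\prod_i|p_i|^{-\alpha/d}.
$$

As $0<\alpha/d<1$, they give

$$
\int|\hat{\mathbf 1}_{b_j}||\hat{\mathbf 1}_{b_k}||p|^{-\alpha}dp\le C\ell_j^d\ell_k^\alpha\le C(\ell_j\ell_k)^\kappa\,2^{-(k-j)(d-\alpha)/2}.
$$

Summing over $j$ and $k$ proves (3).

For (4), take $f=\sqrt{2\theta}\sum_j(g_j+ig_j')\ell_j^{-\kappa}\mathbf 1_{b_j}$ and integrate (3) over independent standard Gaussians $g_j,g_j'$. The result is $\mathbb E\exp(\theta\sum_j|X_{b_j}|^2)\le(1-4\theta C_1)^{-n}=2^n$. The case $n=1$ bounds the fourth moment. ∎

*Proof of Lemma 4.* This is a standard consequence of the Simon–Lieb inequality, in the form given by Duminil-Copin and Tassion [19]: for every finite $S\ni0$,

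$$
\sum_{x\in S,\ y\notin S}\tanh(\beta_cJ_{xy})\,\langle\omega_0\omega_x\rangle_{S,\beta_c}\ge1 .
$$

For $S=[-k,k]^d$ we have $\sum_{y\notin S}J_{xy}\le C(k+1-|x|_\infty)^{-\alpha}$. Sum over $0\le k\le h$ and use monotonicity in the volume. Since $\alpha<1$,

$$
h+1\le C(h+1)^{1-\alpha}\sum_x\langle\omega_0\omega_x\rangle_{[-h,h]^d,\beta_c}.
$$

Take $h=\lfloor\ell/4\rfloor$. At least $(\ell/2)^d$ sites of a cube $B$ of side $\ell$ are centers of translates of $[-h,h]^d$ contained in $B$. Summing over these sites gives (S). ∎

## APPENDIX C: QUIET AND LOUD BLOCKS

We prove Lemma 5.

*Loud blocks.* Put

$$
U(x)=\sum_{j=1}^n\ell_j^{-2\kappa}\|N_{B_j(x)}\|^2,\qquad U'(x)=\sum_{j=1}^n\ell_{j-1}^{-2\kappa}\operatorname{avg}_b\|N_b\|^2,
$$

where in $U'$ the average runs over the children of $B_j(x)$. By (2), $U(x)=\mathbb E[\sum_j|X_{B_j(x)}|^2\mid\mathcal F_0]$. Likewise, $U'(x)$ is an average of such expressions, with one child chosen at each level. Jensen's inequality and (4) give $\mathbb Ee^{\theta U(x)}\le2^n$ and $\mathbb Ee^{\theta U'(x)}\le2^n$.

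There are $K^{dn}$ sites in $A$, so

$$
\mathbb E\max_x\big(U(x)+U'(x)\big)\le2\theta^{-1}n\log(2K^d)\le C_3\,n\log K .
$$

Each loud block on the branch of $x$ contributes at least $T^2$ to $U(x)+U'(x)$. This proves the second bound of the lemma.

*Quiet blocks.* Fix $x\in A$ and a set $I\subset\{1,\dots,n\}$ of size $k\ge\eta n$. Let $\mathcal B$ consist of those children of the blocks $B_j(x)$, $j\in I$, that do not contain $x$. These $k(K^d-1)$ cubes are disjoint. Put

$$
V=K^{-d}\sum_{b\in\mathcal B}|X_b| .
$$

If all the $B_j(x)$ with $j\in I$ are quiet, then $V\le c_1k$. We bound $\mathbb E[V\mid\mathcal C]$ from below, and then the deviation of $V$ from it.

Let $Y_b=\mathbb E[|X_b|^2\mid\mathcal C]=\ell(b)^{-2\kappa}\sum_C|C\cap b|^2$, which is increasing in $\mathcal C$. Expanding in the independent cluster values gives $\mathbb E[|X_b|^4\mid\mathcal C]\le3Y_b^2$. By Hölder's inequality, $\mathbb E[|X_b|\mid\mathcal C]\ge(Y_b/3)^{1/2}$.

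In the free measure on $b$, saturation gives $\mathbb EY_b\ge c_0$, and (4) gives $\mathbb EY_b^2\le C_2$. By the Paley–Zygmund inequality, $Y_b\ge c_0/2$ with probability at least $p_*=c_0^2/(4C_2)$ in that measure.

Now use the domination by independent free configurations and the Chernoff bound. Except with probability $e^{-p_*kK^d/16}$, at least $p_*kK^d/4$ cubes of $\mathcal B$ have $Y_b\ge c_0/2$. On that event

$$
\mathbb E[V\mid\mathcal C]\ge2c_1k,\qquad c_1:=\frac{p_*}8\sqrt{c_0/6}.
$$

Next, changing the value of $\rho$ on one cluster $C$ changes $V$ by at most $2w(C)$, where

$$
w=K^{-d}\sum_{b\in\mathcal B}\ell(b)^{-\kappa}\mathbf 1_b\le K^{\kappa-d}\sum_{j\in I}\ell_j^{-\kappa}\mathbf 1_{B_j(x)} .
$$

Given $\mathcal C$, reveal the cluster values one at a time. The resulting martingale increments of $V$ are bounded by $2w(C)$. For $s>0$, Eqs. (9) and (3) therefore give

$$
\mathbb Ee^{s(\mathbb E[V\mid\mathcal C]-V)}\le\mathbb E\prod_C\cosh(2sw(C))\le\mathbb E\prod_C\varphi(4sw(C))\le e^{16C_1s^2K^{\alpha-d}k}.
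$$

Optimizing over $s$,

$$
\mathbb P\big(V\le\mathbb E[V\mid\mathcal C]-c_1k\big)\le\exp\Big(-\frac{c_1^2K^{d-\alpha}k}{64C_1}\Big).
$$

Combining the two estimates, $\mathbb P(V\le c_1k)\le2\exp(-cK^{d-\alpha}\eta n)$. There are at most $(2K^d)^n$ choices of $(x,I)$. For $K\ge K_0(\eta)$, the union bound is at most $\eta$ for every $n\ge1$. So, with probability at least $1-\eta$, every branch has fewer than $\eta n$ quiet blocks. This proves the first bound. ∎
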